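# Limit Laws of a Nearest-Neighbor Minimum-Entropy Estimator of Location: the Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The center of an unknown symmetric density on $\mathbb R^d$ can be estimated by minimizing, over a compact set, an estimate of the entropy of the symmetrized residuals. We find the limit law of this estimator when the entropy is estimated from $k$-th nearest-neighbor distances, with $k\ge2$ fixed. We assume that the density is positive, that its logarithm has a bounded continuous Hessian, and that some moment of positive order is finite. For $d\le3$ the rate is $(n\log n)^{1/4}$ and the limit is normal, with covariance a distribution-free multiple of the inverse Fisher information. For $d=4$ the rate is $n^{1/4}$ and the limit is the minimizer of a stationary Gaussian field plus a paraboloid. For $d\ge5$ the rate is $n^{1/2-1/d}$ and the limit is again normal. Under these assumptions the estimator is thus never $\sqrt n$-consistent, and its rate can be improved by appending coordinates of pure noise to the data.

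**Keywords:** entropy, nearest neighbors, semi-parametric models, Gaussian fields, extreme values, critical dimension

## 1 Minimum-entropy estimation without smoothing: problem statement

We observe
$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d. in $\mathbb R^d$ with an unknown density $f$ that is symmetric about zero. Wolsztynski, Thierry and Pronzato [18, 19] estimate $\bar\theta$ by minimizing an estimate of the entropy of the $2n$ points $\pm(Y_i-\theta)$. Consistency is proved in [18] for $d=1$ and a kernel estimate. The last section of that report suggests the nearest-neighbor estimate of [10], which needs no smoothing and is available in every dimension, and leaves its analysis open. We ask how the accuracy of the resulting estimator depends on $d$.

Earlier work might suggest a $\sqrt n$ rate in low dimension and a slower one in high dimension. On the line, the center of symmetry can be estimated adaptively [16, 1]. In parametric models, criteria built on simple spacings give $\sqrt n$-consistent estimators [8]. Sums of functions of nearest-neighbor distances satisfy central limit theorems [3, 15]. The bias of the nearest-neighbor entropy estimate is typically negligible at the scale $n^{-1/2}$ only when $d\le3$ [6, 2].

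For the minimizer, the dependence on $d$ goes the other way. The bias turns out to be harmless. What matters is the roughness of the criterion as a function of $\theta$, and this decreases as $d$ grows. Spurious minima of a related spacing criterion were observed in [13], but we know of no earlier rate or limit law for the estimator studied here. Our limit for $d=4$ has the form of those in [9], with a stationary field in place of a self-similar one. The result for $d\ge5$ is similar in spirit to the small-bandwidth asymptotics of [4]. For $d\le3$, normality comes from extreme-value theory.

Section 2 defines the criterion and the limiting objects, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix. They borrow the cone argument of [17, 3], the add-one costs and stabilization of [15], and the use of Lindeberg's method with a smoothed maximum, for which see [5].

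## 2 The entropy criterion and its fluctuations

### 2.1 Entropy of the residuals and its estimate

Let $e_i=Y_i-\theta$ and $\mathcal X_\theta=\{\pm e_1,\dots,\pm e_n\}$, counted with multiplicity. A point chosen at random in $\mathcal X_\theta$ has density $\frac12[f(x+\theta-\bar\theta)+f(x-\theta+\bar\theta)]$. We denote the entropy of this density by $H(\theta)$.

For a point $z$ of a configuration $\mathcal X$, let $\nu(z)$ be its $k$-th nearest neighbor among the other points, and put $\rho(z,\mathcal X)=|z-\nu(z)|$. Up to an additive constant, the Kozachenko–Leonenko estimate of $H(\theta)$ (see [10, 14]) is $S_n(\theta)/n$, where
$$S_n(\theta)=\sum_{i=1}^n\log(n\rho_i^d),\qquad \rho_i=\rho(e_i,\mathcal X_\theta).\tag{1}$$
The estimator $\hat\theta^n$ is any measurable minimizer of $S_n$ over the parameter set $\Theta$.

The choice $k=1$ must be excluded, because (1) then equals $-\infty$ at every midpoint $(Y_i+Y_j)/2$. For $k\ge2$, the closed ball $B(e_i,\rho_i)$ contains two of the $e_j$ or two of the $-e_j$. Hence
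$$2\rho_i\ge\min_{j\ne l}|\varepsilon_j-\varepsilon_l|\quad\text{for all }i\text{ and }\theta,\tag{2}$$
and $S_n$ is almost surely Lipschitz.

### 2.2 The limiting field

The cost of adding the origin to a configuration $\mathcal X$ is
$$\Delta(\mathcal X)=d\log\rho(0,\mathcal X\cup\{0\})+d\sum_{z\in\mathcal X}\log\frac{\rho(z,\mathcal X\cup\{0\})}{\rho(z,\mathcal X)}.$$
For a Poisson process $\Pi$ and $p\in[0,1]$, define $\Pi_p$ by keeping each point with probability $p$ and adding an independent Poisson process with $1-p$ times the intensity of $\Pi$.

Let $\mathcal H^+$ and $\mathcal H^-$ be independent Poisson processes of intensity $1/2$ on $\mathbb R^d$, and let $\mathcal H$ be their union. For fixed configurations $\mathcal X,\mathcal Y$, put $\tilde\Delta(\mathcal X,\mathcal Y)=\Delta(\mathcal X\cup\mathcal Y)-\mathrm E\,\Delta(\mathcal X\cup\mathcal H^-)$. Define
$$K(s)=\int_0^1\mathrm E\big[\tilde\Delta(\mathcal H^+,\mathcal H^-)\,\tilde\Delta(\mathcal H_p^+,\mathcal H_p^-+s)\big]\,dp,\qquad\sigma^2=K(0).\tag{3}$$
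We denote by $X$ the continuous centered stationary Gaussian field with covariance
$$R(t)=\int K\big(2[2f(x)]^{1/d}\,t\big)f(x)\,dx.\tag{4}$$
Lemma 3 shows that $X$ exists and that $\sigma>0$. For $d\ge5$, with neighbors taken in $\mathcal H\cup\{0\}$, we also put
$$V=\frac{\nu(0)}{|\nu(0)|^2}+\sum_{z\in\mathcal H:\ \nu(z)=0}\frac z{|z|^2},\qquad\tau^2=2^{2/d}\,d\;\mathrm E|V|^2.\tag{5}$$
The constants $\sigma$ and $\tau$ depend only on $d$ and $k$.

## 3 Limit laws for the estimator of location

### 3.1 Assumptions

The integers $d\ge1$ and $k\ge2$ are fixed.

**A1** $\Theta$ is compact and $\bar\theta\in\operatorname{int}(\Theta)$.

**Conditions F**

**F1** $f(x)=f(-x)>0$ for all $x$.

**F2** $\log f$ is twice continuously differentiable, with bounded Hessian.

**F3** $\mathrm E|\varepsilon_1|^a<\infty$ for some $a>0$.

These conditions hold for normal densities, multivariate Student densities (including the Cauchy) and products of logistic densities. We write $\psi=\nabla\log f$, and $\mathcal I=\int\psi\psi^\top f$ for the Fisher information matrix.

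### 3.2 Three steps towards the limit laws

Define the centered and rescaled criterion
$$X_n(t)=n^{-1/2}\big\{S_n(\bar\theta+n^{-1/d}t)-S_n(\bar\theta)-\mathrm E[S_n(\bar\theta+n^{-1/d}t)-S_n(\bar\theta)]\big\}.$$
The argument has three steps:

A) show that the bias does not change the asymptotic curvature of $\mathrm ES_n/n$ at $\bar\theta$;

B) approximate $X_n(t)$ by $X(t)-X(0)$, jointly at polynomially many points;

C) locate the minimum of $\frac n2\theta^\top\mathcal I\theta+\sqrt n\,X(n^{1/d}\theta)$.

The two terms in (C) are comparable when $|\theta|$ is of order $n^{-1/4}$, whereas the field decorrelates over distances of order $n^{-1/d}$. For $d\le3$, many nearly independent local minima compete. For $d\ge5$, the field is nearly linear on the relevant region. The two scales coincide when $d=4$.

### 3.3 Main results

The first theorem covers steps (A) and (B). Both theorems are proved in Appendix C.

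**Theorem 1** *Let $k\ge2$ and let $f$ satisfy* **F**.

*(i) Uniformly for $\theta$ in compact sets,*
$$\mathrm E[S_n(\theta)-S_n(\bar\theta)]=n[H(\theta)-H(\bar\theta)]+o(n|\theta-\bar\theta|^2).$$
*Moreover, $H(\theta)>H(\bar\theta)$ for $\theta\neq\bar\theta$, and $H(\bar\theta+\theta)-H(\bar\theta)\sim\frac12\theta^\top\mathcal I\theta$ as $\theta\to0$.*

*(ii) Put $\delta=n^{-1/(d+4)}$. Let $\mathcal T_n$ be deterministic subsets of $B(0,n^{1/d}\delta)$ whose cardinality is at most a fixed power of $n$. Let $\Psi_n:\mathbb R^{\mathcal T_n}\to[0,1]$ be of class $C^3$. Suppose that the absolute values of all its partial derivatives of orders 1, 2 and 3 sum, at every point, to at most $\beta_n$, where $\beta_n\ge1$. Then, for some $c>0$,*
$$\mathrm E\Psi_n\big[(X_n(t))_{t\in\mathcal T_n}\big]-\mathrm E\Psi_n\big[(X(t)-X(0))_{t\in\mathcal T_n}\big]=O(\beta_nn^{-c}).$$

**Theorem 2** *Let $k\ge2$, and assume* **A1** *and* **F**.

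*(i) If $d\le3$, then*
$$(n\log n)^{1/4}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N\Big(0,\ \sigma\sqrt{\tfrac2{4-d}}\;\mathcal I^{-1}\Big).$$

*(ii) If $d=4$, then*
$$n^{1/4}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\operatorname*{arg\,min}_{t\in\mathbb R^4}\big\{X(t)+\tfrac12t^\top\mathcal It\big\},$$
*and this minimizer is almost surely unique.*

*(iii) If $d\ge5$, then*
$$n^{1/2-1/d}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N\Big(0,\ \tau^2\Big[\int f^{1+2/d}\Big]\,\mathcal I^{-2}\Big).$$

*None of these limits is almost surely zero, so $\hat\theta^n$ is not $\sqrt n$-consistent in any dimension.*

The product of $f$ with a standard normal density in additional variables still satisfies **F**. Part (iii) therefore gives the following.

**Corollary 1** *Under the assumptions of Theorem 2, fix $d'>\max(d,4)$. Append $d'-d$ independent standard normal coordinates to each observation, and minimize the criterion in dimension $d'$ over $\Theta\times[-1,1]^{d'-d}$. The first $d$ coordinates of the minimizer converge to $\bar\theta$ at the rate $n^{1/2-1/d'}$, which is strictly faster than the rate of $\hat\theta^n$.*

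## 4 Conclusion and extensions

The accuracy of an entropy estimate is a poor guide to the accuracy of its minimizer. For $d\le3$, the estimator $\hat\theta^n$ behaves like an efficient estimator that uses only $\sigma^{-1}\sqrt{(2-d/2)\,n\log n}$ observations. For $d\ge5$, where the entropy estimate is typically dominated by its bias, the minimizer is asymptotically centered and its exponent approaches $1/2$ as $d$ grows.

The results hold for fixed $d$ and $k$. In particular, Corollary 1 does not say how large $n$ must be before the added noise helps. We have not evaluated $\sigma$ and $\tau$ in closed form. We also leave open the regression model, and the question of which sequences $k=k_n\to\infty$, if any, make the estimator adaptive.

## Appendix

We take $\bar\theta=0$ throughout and write $\varepsilon$ for a generic error. The positive constants $c$ and $C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the parameters involved. Polynomially many such events hold together w.o.p.

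### Appendix A: basic expressions and inequalities

*The density.* By **F2**, $f(x+h)\ge f(x)\exp(\psi(x)^\top h-C|h|^2)$. Integration over a half-ball gives
$$\int_{B(x,r)}f\ge cf(x)\min(r,1)^d.\tag{6}$$
So $f$ is bounded. Optimizing over $h$ gives $|\psi|^2\le C\log(\sup f/f)$, so $\nabla f$ is bounded too. By **F3** and Hölder's inequality,
$$\mathrm E f(\varepsilon)^{-c}<\infty.\tag{7}$$
Thus $\psi(\varepsilon)$ and $\log f(\varepsilon)$ have all moments, and integration by parts gives $\mathcal I=-\mathrm E\nabla\psi(\varepsilon)$. This matrix is positive definite, since a density cannot be constant along a direction.

*Adding a point.* Cover $\mathbb R^d$ by finitely many cones with apex 0, nonempty interior and angular diameter less than $\pi/3$. If $z$ and $w$ lie in the same cone and $0<|w|\le|z|$, then $|z-w|<|z|$. Let $T$ be the smallest radius such that each cone contains $k+1$ points of $\mathcal X\cap B(0,T)$, and let $\rho_*=\min_{z\in\mathcal X}|z|$. We obtain the following facts.

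**(G)** At most $C$ points of $\mathcal X$ have the origin among their $k$ nearest neighbors in $\mathcal X\cup\{0\}$, and they lie in $B(0,T)$. Their $k$ nearest neighbors, before and after the addition, and those of the origin are determined by $\mathcal X\cap B(0,3T)$. Every distance in a nonzero term of $\Delta(\mathcal X)$ belongs to $[\rho_*,2T]$.

For $\mathcal X=\mathcal H$ we have $P(T>r)\le Ce^{-cr^d}$ and $P(\rho_*\le r)\le Cr^d$. Hence $\Delta(\mathcal H)$ has all moments.

*Tails.* Uniformly in $\theta\in\mathbb R^d$, $v>0$ and large $n$,
$$P(n\rho_1^d\le v)\le Cv^2,\qquad P(n\rho_1^d>v)\le Cv^{-c}.\tag{8}$$
To prove the first bound, put $r=(v/n)^{1/d}$ and suppose that $B(e_1,r)$ contains two further points of $\mathcal X_\theta$. They come from two distinct other observations with probability at most $C(nr^d)^2$. Otherwise the ball contains a pair $\pm e_j$, so that $|e_1|\le r$, and it contains a point from another observation. This has probability at most $Cnr^{2d}$.

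For the second bound, $\rho_1$ is at most the distance from $\varepsilon_1$ to its $k$-th neighbor among the other errors. By (6) and (7), the probability is at most $C\,\mathrm E e^{-cf(\varepsilon)\min(v,n)}\le C\min(v,n)^{-c}$, which suffices for $v\le n^2$. For $v>n^2$, use the bound $kP(|\varepsilon_1-\varepsilon_2|>v^{1/(2d)})$ and **F3**.

*The gradient.* Label the points of $\mathcal X_\theta$ by $\chi(e_i)=1$ and $\chi(-e_i)=-1$. For each fixed $\theta$ there are almost surely no ties among the distances from any given point, and
$$\nabla S_n(\theta)=-\frac d2\sum_{z\in\mathcal X_\theta}[\chi(z)-\chi(\nu(z))]\frac{z-\nu(z)}{|z-\nu(z)|^2}.\tag{9}$$
The terms for $z$ and $-z$ are equal. Given $\mathcal X_\theta$, the labels of different pairs $\pm z$ are independent, and
$$\mathrm E[\chi(z)\mid\mathcal X_\theta]=b_\theta(z):=\frac{f(z+\theta)-f(z-\theta)}{f(z+\theta)+f(z-\theta)}.$$
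Since $b_\theta(x)=\tanh\{\frac12\log[f(x+\theta)/f(x-\theta)]\}$, we have
$$\nabla_xb_\theta(x)=-\mathbf A(\theta,x)\theta,\qquad\mathbf A(\theta,x)=-\frac{1-b_\theta(x)^2}2\int_{-1}^1\nabla\psi(x+v\theta)\,dv.\tag{10}$$
The matrix $\mathbf A$ is bounded and jointly continuous.

### Appendix B: four lemmas

**Lemma 1 ([11], Theorem 20.2)** *Let $\Pi$ be a Poisson process with intensity measure $\mu$, and write $D_xF(\Pi)=F(\Pi\cup\{x\})-F(\Pi)$. If $F,G\in L^2(P)$ and $DF,DG\in L^2(P\otimes\mu)$, then*
$$\operatorname{Cov}(F,G)=\int\!\!\int_0^1\mathrm E[D_xF(\Pi)\,D_xG(\Pi_p)]\,dp\,\mu(dx).$$

**Lemma 2** *Suppose that the $e_i$ form a finite Poisson process, possibly with independent marks. Let $F=\sum_i\phi_i$, where $\phi_i$ is determined by $e_i$ and the marked residuals within distance $r$ of $\pm e_i$. Partition $\mathbb R^d$ into cubes $Q$ of side $r$, and put $F_Q=\sum_{e_i\in Q}\phi_i$. If $F$ is integrable and $q\ge2$, then*
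$$\|F-\mathrm EF\|_q\le C_q\Big[\Big(\sum_Q\mathrm EF_Q^2\Big)^{1/2}+\Big(\sum_Q\mathrm E|F_Q|^q\Big)^{1/q}\Big].$$

*Proof.* Each $F_Q$ depends only on the process in the $r$-neighborhood of $Q\cup(-Q)$. Each such neighborhood meets a bounded number of the others. The $F_Q$ therefore split into a bounded number of families of independent variables, and Rosenthal's inequality applies to each family. ■

**Lemma 3** *The function $R$ is a covariance function, and $R(0)=\sigma^2>0$. Moreover,*
$$R(0)-R(t)\le C|t|^c,\qquad|R(t)|\le C|t|^{-c}.\tag{11}$$

*Proof.* Given the retained points $\Xi^\pm$ of $\mathcal H^\pm$, the two factors in (3) are independent. The integrand thus has the form $\mathrm E[\varphi_p(\Xi^+,\Xi^-)\varphi_p(\Xi^+,\Xi^-+s)]$, which is the covariance of a centered stationary field. So $K$ and $R$ are covariance functions.

At $s=0$ the integrand is nonnegative, and by (G) it tends to $\mathrm E\tilde\Delta(\mathcal H^+,\mathcal H^-)^2$ as $p\to1$. If this limit were zero, $\Delta(\mathcal H)$ would be a function of $\mathcal H^+$ alone. By symmetry it would also be a function of $\mathcal H^-$ alone, and hence constant. But $\Delta(\mathcal H)\le d\log\rho(0,\mathcal H\cup\{0\})$, which is unbounded below. Therefore $\sigma>0$.

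Translating $\mathcal H^-$ by $s$ changes each neighbor distance by at most $|s|$. By (G), it changes $\Delta$ by at most $C|s|/\rho_*$ when $\rho_*\ge4|s|$. Using Hölder's inequality on the event $\rho_*\le|s|^{1/2}$, we get $K(0)-K(s)\le C|s|^c$.

Next, replace $\Delta$ by $\Delta\,1\{T\le|s|/7\}$ in (3). This changes $K(s)$ by at most $Ce^{-c|s|^d}$. Given $(\mathcal H^+,\mathcal H_p^+)$, the two factors are now independent and centered. Hence $|K(s)|\le Ce^{-c|s|^d}$. The bounds (11) follow from (4), (7) and the boundedness of $f$. ■

The last lemma relies on two classical results.

- *Ehrhard's inequality* [7] implies that $u\mapsto\Phi^{-1}(P(M\le u))$ is concave when $M$ is the maximum of a Gaussian vector and $\Phi$ is the standard normal distribution function.
- *The normal comparison lemma* ([12], Theorem 4.2.1) concerns two standardized Gaussian vectors. Suppose that the second is obtained from the first by setting to zero some correlations $r_{ij}$ with $|r_{ij}|\le1/10$. Their distribution functions at $(u_i)$ then differ by at most $C\sum|r_{ij}|\exp\{-(u_i^2+u_j^2)/(2+2|r_{ij}|)\}$, where the sum is over the modified pairs.

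The blocking argument below is that of [12]. Ehrhard's inequality lets us do without an expansion of $R$ at zero.

**Lemma 4** *Let $N\to\infty$ and $\lambda\sim\sqrt{2d\log N}$. There are constants $u_N$ such that the field $G(z)=\lambda[X(Nz)/\sigma-u_N]$ has the following property. For every half-space $A$ and every positive definite quadratic form $\kappa$, the variables $\sup_A(G-\kappa)$ and $\sup_{A^c}(G-\kappa)$ converge jointly in law to independent variables with distribution functions*
$$\exp\Big(-e^{-x}\int_Ae^{-\kappa}\Big)\quad\text{and}\quad\exp\Big(-e^{-x}\int_{A^c}e^{-\kappa}\Big).$$
*This remains true if $z$ is restricted to a centered ball whose radius tends to infinity, and $\kappa$ is multiplied by a function that tends to 1 uniformly on that ball.*

*Proof.* We may take $\sigma=1$. Let $h=\lfloor\lambda\rfloor$, and let $[t]$ be $t$ rounded down to the lattice $h^{-b}\mathbb Z^d$, where $b$ is an integer. By (11) and chaining, the oscillation of $X$ on a lattice cell is sub-Gaussian with scale $Ch^{-bc}$. A union bound shows that, with probability tending to one,
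$$|X(t)-X([t])|\le Ch^{-bc}\sqrt{\log(N+|t|)}\quad\text{for all }t.\tag{12}$$
For $b$ large, rounding therefore changes $G(z)$ by $o_p(1)(1+|z|^2)$. From now on, all maxima are over the lattice.

*Tail of a block maximum.* Let $\pi(u)=P(\max_{[0,h)^d}X>u)$, and define $u_N$ by $\pi(u_N)=(h/N)^d$. We have
$$1-\Phi(u)\le\pi(u)\le\lambda^C[1-\Phi(u)].$$
So $u_N\sim\lambda$, and $g(u)=\Phi^{-1}(1-\pi(u))$ equals $u+o(1)$ uniformly for $u\ge\lambda/2$. Since $g$ is concave, its one-sided derivatives at $u$ lie between $g(u+1)-g(u)$ and $g(u)-g(u-1)$. They tend to 1 uniformly for $u\ge2\lambda/3$. Consequently,
$$\pi(u_N+x/\lambda)\sim(h/N)^de^{-x},\qquad\pi(u_N+x/\lambda)\le(h/N)^de^{-x/2}.\tag{13}$$
The first relation holds for fixed $x$, and the second for all $x\ge0$ when $N$ is large.

*Corridors.* Fix an integer $h_0$ such that $|R(t)|\le1/10$ for $|t|\ge h_0$. Arrange cubic blocks of side $h$ separated by corridors of width $h_0$. Let $\pi_0$ be the probability that $X$ exceeds $u=u_N+x/\lambda$ on a cube of side $h_0$. A block contains $ch^d$ such cubes at mutual distance at least $h_0$. Bonferroni's inequality gives
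$$ch^d\pi_0\le\pi(u)+\lambda^Ce^{-u^2/1.1},$$
so $\pi_0=O(N^{-d})$. The corridors in a region of diameter $O(N)$ are covered by $O(N^d/h)$ such cubes. They contain an exceedance with probability $O(1/h)$.

*Independence.* In such a region, and at levels $u_N+O(1/\lambda)$, we use the comparison lemma to make the blocks independent. Pairs of points at distance at most $\sqrt N$ contribute $N^{3d/2-2d/1.1+o(1)}$ to the error. By (11), the other pairs contribute $N^{-c/2+o(1)}$. Both contributions vanish. With (13), we obtain for disjoint bounded cubes $A_1,\dots,A_l$
$$P\Big(\max_{A_j}G\le x_j,\ j\le l\Big)\to\exp\Big(-\sum_j|A_j|e^{-x_j}\Big).$$

Approximating $\kappa$ by step functions gives the assertion for suprema and integrals restricted to a fixed large cube. The small cubes that meet the boundary of $A$ are negligible because their total volume is small. Finally, the second bound in (13) gives $P(\max_QG>x)\le Ce^{-x/2}$ for every unit cube $Q$ and every $x\ge0$. Summing over unit cubes shows that $G-\kappa/2$ exceeds a given level outside the large cube with arbitrarily small probability. This proves both assertions. ■

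### Appendix C: proofs of Theorems 1 and 2

**Proof of Theorem 1.** Point (a) proves part (i), and points (b) to (e) prove part (ii).

*a) The mean.* Put $u=(e_1-\nu(e_1))/\rho_1$. The gradient (9) is integrable, uniformly in $\theta$, by (8). Conditioning on $\mathcal X_\theta$ and using (10), we get
$$\mathrm E\nabla S_n(\theta)=nd\;\mathrm E\Big[uu^\top\int_0^1\mathbf A(\theta,e_1-v\rho_1u)\,dv\Big]\theta.$$
Let $\theta_n\to\theta$ and condition on $\varepsilon_1\ne\theta$. The other points of $\mathcal X_{\theta_n}$, seen from $e_1$ and magnified by $n^{1/d}$, converge to a homogeneous Poisson process of positive intensity. So $\rho_1\to0$ in probability and $u$ is asymptotically uniform on the sphere. By bounded convergence, uniformly on compact sets,
$$\mathrm E\nabla S_n(\theta)=n[\bar{\mathbf A}(\theta)+o(1)]\theta,\qquad\bar{\mathbf A}(\theta)=\mathrm E\mathbf A(\theta,\varepsilon-\theta).\tag{14}$$
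The matrix $\bar{\mathbf A}$ is continuous, and $\bar{\mathbf A}(0)=\mathcal I$.

By symmetry, $H(\theta)=-\mathrm E\log\frac12[f(\varepsilon)+f(\varepsilon-2\theta)]$. The gradient of the integrand is locally dominated by $C(1+|\psi(\varepsilon)|)$. Hence
$$\nabla H(\theta)=\int[1+b_\theta(x)]\nabla f(x-\theta)\,dx=-\int\nabla_xb_\theta(x)f(x-\theta)\,dx=\bar{\mathbf A}(\theta)\theta,$$
where the last step uses that $\nabla_xb_\theta$ is even. Integrating this identity and (14) along the segment $[0,\theta]$ gives the two expansions in (i). Finally, $H(\theta)-H(0)$ is the Kullback–Leibler divergence of $f$ from $\frac12[f+f(\cdot-2\theta)]$. It is positive for $\theta\ne0$ because a density cannot be periodic.

*b) Truncation.* Define $\bar S_m$ as in (1), using the first $m$ observations but keeping the factor $n$, with each term clipped to $[-\log^2n,\log^2n]$. A missing neighbor is taken to be at infinite distance. By (8), $\bar S_n(\theta)=S_n(\theta)$ w.o.p., and the two means differ by $o(1)$. By (G), adding an observation changes $\bar S_m$ by at most $C\log^2n$. The bounded differences inequality gives
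$$|S_n(\theta)-\mathrm ES_n(\theta)|\le\sqrt n\log^4n\quad\text{w.o.p.}\tag{15}$$

Let $L=n^\eta$, where $\eta>0$ is a sufficiently small constant depending on $d$ and $a$. Define $W_m$ like $\bar S_m$, with the upper clipping level lowered to $\log L$. Its terms have range $r=(L/n)^{1/d}\le\delta$. We write $\bar S$ and $W$, without index, when the sample size is an independent Poisson variable of mean $n$.

Let $N_v=\#\{i:n\rho_i^d>v\}$ in the Poisson sample. Then
$$\bar S-W=\int_L^{\exp(\log^2n)}N_v\,\frac{dv}v.$$
A cube of side $(v/n)^{1/d}$ contains at most $C$ of the residuals counted by $N_v$. By (6) and (7), $\mathrm EN_v\le\mathrm EN_L\le CnL^{-c}$. Lemma 2 gives
$$\|\bar S-W-\mathrm E(\bar S-W)\|_q\le C_q\log^2n\,\big[(nL^{-c})^{1/2}+n^{1/q}\big].\tag{16}$$
Thus $\bar S-W$ is w.o.p. within $n^{1/2-c}$ of a deterministic function of $\theta$. The sample size equals $n$ with probability at least $cn^{-1/2}$, so the same holds for $\bar S_n-W_n$.

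*c) Poissonization.* Let $|\theta|\le\delta$ and $|m-n|\le L\sqrt n$. Consider nested Poisson samples of mean sizes $m$ and $n$. Let $F$ be the difference of the corresponding values of $W(\theta)$, and write its mean as $M_m(\theta)-M_n(\theta)$.

A cube of side $r$ contains a Poisson number of residuals, with mean at most $CL$. It contributes to $F$ only if an additional observation gives a point within distance $r$ of it. Therefore
$$\sum_Q\mathrm E|F_Q|^q\le C_q(L\log^2n)^q|m-n|.$$
By Lemma 2, $|F-\mathrm EF|\le n^{1/3}$ w.o.p. The two sample sizes equal their means with probability at least $c/n$. Hence, w.o.p.,
$$W_m(\theta)-W_n(\theta)=M_m(\theta)-M_n(\theta)+O(n^{1/3}).\tag{17}$$

Let $P_k(y)$ be the probability that a Poisson variable of mean $y$ is at least $k$, and put $g_\theta=f(\cdot+\theta)+f(\cdot-\theta)$. Mecke's formula gives
$$M_m(\theta)=m\int f(x+\theta)\Big[\log L-\int_{\exp(-\log^2n)}^LP_k\Big(m\int_{B(x,(v/n)^{1/d})}g_\theta\Big)\frac{dv}v\Big]dx+O(L^2).$$
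The error term comes from $|x|\le r$, where the ball can meet its mirror image. Since $P_k'$ and $P_k''$ are bounded and $\nabla f$ is bounded and integrable, the derivative $\partial_m\nabla_\theta$ of the main term is $O(L^3)$. So $M_m(\theta)-M_n(\theta)$ differs from its value at $\theta=0$ by $O(L^4\delta\sqrt n)=O(n^{1/2-c})$.

We now take $m$ in (17) to be the Poisson sample size, which lies in the permitted range w.o.p. Together with (b), this shows that
$$[S_n(\theta)-S_n(0)]-[W(\theta)-W(0)]$$
is w.o.p. within $O(n^{1/2-c})$ of a deterministic number. Its second moment is bounded by a power of $n$, so that number can be taken to be its mean. We conclude that, w.o.p.,
$$X_n(n^{1/d}\theta)=n^{-1/2}\{W(\theta)-W(0)-\mathrm E[W(\theta)-W(0)]\}+O(n^{-c}).\tag{18}$$

*d) The covariance.* Let $|\theta|,|\theta'|\le\delta$. We apply Lemma 1 to $\bar S(\theta)$ and $\bar S(\theta')$, where the errors form a Poisson process $\Pi$ of intensity $nf$. Add-one costs are bounded by $C\log^2n$. By (7), the points $x$ with $f(x)<\delta^{1/2}$ or $|x|<10\delta$ contribute $O(n^{1-c})$.

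Fix any other $x$, and put $\gamma=[2nf(x)]^{1/d}$. Seen from the new residual $x-\theta$, the configuration $\mathcal X_\theta$ is
$$(\Pi-x)\cup(-\Pi-x+2\theta).$$
Passing from $\theta$ to $\theta'$ translates only its second part, by $2(\theta'-\theta)$.

Consider the balls of radius $3\gamma^{-1}\log n=o(\delta)$ centered at $x$, $2\theta-x$ and $2\theta'-x$. The first is disjoint from the other two. On all three, $f=f(x)[1+O(\delta^{1/2})]$. On these balls we can therefore couple $(\Pi,\Pi_p)$ with the corresponding pair of homogeneous processes of intensity $nf(x)$, with failure probability $O(\delta^{1/2}\log^dn)$. After magnification by $\gamma$, the two parts of the configuration become $\mathcal H^+$ and $\mathcal H^-$.

Outside a further event of probability $O(n^{-c})$, both magnified configurations have $T\le\log n$ and $\rho_*\ge1/n$. No affected term is then clipped. By (G), the two added points $\pm(x-\theta)$ act separately, and by symmetry their costs are equal. Each cost has weight $1/2$, since (1) is half the sum over $\mathcal X_\theta$. With $s=2\gamma(\theta'-\theta)$, the two factors in Lemma 1 are therefore
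$$\Delta(\mathcal H^+\cup\mathcal H^-)-\log[2f(x)]\quad\text{and}\quad\Delta(\mathcal H_p^+\cup(\mathcal H_p^-+s))-\log[2f(x)].$$
Their conditional means given $(\mathcal H^+,\mathcal H_p^+)$ do not depend on $s$. So the expectation of their product, integrated over $p$, is $K(s)$ plus a term that does not depend on $s$. By Hölder's inequality the exceptional events contribute $O(n^{-c})$. Integration over $x$ yields
$$n^{-1}\operatorname{Cov}[\bar S(\theta),\bar S(\theta')]=a_n+R(n^{1/d}(\theta'-\theta))+O(n^{-c}),\tag{19}$$
where $a_n=O(\log^4n)$ does not depend on $\theta$ or $\theta'$. By (16), the same formula holds for $W$.

*e) Gaussian approximation.* For any $A\ge1$, a centered spherical shell of width $6\delta$ has $f$-probability at most $C\delta A^{d-1}+CA^{-a}$. A suitable $A$ makes this $O(\delta^c)$. Let $J=\lfloor n^{c_1}\rfloor^2$, with $c_1>0$ small and independent of $\eta$. We can then divide $\mathbb R^d$ into $J$ concentric shells, each of probability $1/J$ and of width greater than $6\delta$. We require $\eta$ to satisfy $L^{10}\le J^{1/4}$.

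Write $n^{-1/2}[W(\theta)-\mathrm EW(\theta)]=\sum_{j\le J}y_j(\theta)$, where $y_j$ is the centered contribution of the observations with $\varepsilon_i$ in shell $j$. The term of observation $i$ depends only on errors whose norms are within $3\delta$ of $|\varepsilon_i|$. Hence the vectors $y_j$, indexed by $\theta\in n^{-1/d}\mathcal T_n\cup\{0\}$, form a 1-dependent sequence. Lemma 2 gives $\|y_j(\theta)\|_q\le C_qL^2J^{-1/2}$.

Delete every $\sqrt J$-th vector. The remaining vectors form $\sqrt J$ independent groups. Each coordinate of a group sum, or of the sum of the deleted vectors, has $L^q$ norm at most $C_qL^2J^{-1/4}$. Taking $q$ large, we see that the maximum over coordinates has $L^3$ norm at most $CL^3J^{-1/4}$. The same bound holds for centered Gaussian vectors with the same covariances.

The deletion changes the expectation of $\Psi_n$ by $O(\beta_nL^3J^{-1/4})$. Now replace the group sums, one at a time, by independent Gaussian vectors with the same covariances. By a third-order Taylor expansion, the total change is $O(\beta_nL^9J^{-1/4})$.

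The resulting Gaussian vector has covariances given by (19), since the deletion changes them by $O(n^{-c})$. Subtracting the coordinate $\theta=0$ removes $a_n$. Finally, by Gaussian interpolation, changing every covariance by $O(n^{-c})$ changes the expectation of $\Psi_n$ by $O(\beta_nn^{-c})$. Together with (18), this proves (ii). ■

**Proof of Theorem 2.** By Theorem 1(i), on any compact set and for large $n$,
$$\mathrm E[S_n(\theta)-S_n(0)]\ge cn|\theta|^2.\tag{20}$$

*a) The case $d\le3$.* With probability tending to one, no two errors are within $n^{-3}$ of each other. By (2), $S_n$ is then Lipschitz with constant $Cn^4$. Let $\tilde\theta$ be a point of the grid $n^{-5}\mathbb Z^d$ nearest to $\hat\theta^n$. With probability tending to one, $S_n(\tilde\theta)\le\min_\Theta S_n+1$. Applying (15) on the grid and using (20), we get $P(|\tilde\theta|\le\delta)\to1$.

Put
$$\lambda=\sqrt{\tfrac{4-d}2\log n},\qquad w_n=\Big(\frac\sigma{\lambda\sqrt n}\Big)^{1/2},\qquad N=n^{1/d}w_n,\qquad\kappa(z)=\tfrac12z^\top\mathcal Iz.$$
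Then $N\to\infty$, $\lambda^2\sim2d\log N$ and $\delta/w_n\to\infty$. By Theorem 1(i), for $|z|\le\delta/w_n$,
$$-\frac\lambda{\sigma\sqrt n}[S_n(w_nz)-S_n(0)]=-\frac\lambda\sigma X_n(Nz)-[1+o(1)]\kappa(z),\tag{21}$$
where the $o(1)$ is deterministic and uniform.

Fix a half-space $A$. Let $M(A)$ be the maximum of (21) over the $z\in A$ for which $w_nz$ is a grid point in $B(0,\delta)$. Define $M(A^c)$ in the same way. Replacing $\max_ix_i$ by $\omega^{-1}\log\sum_ie^{\omega x_i}$, with $\omega=\log^2n$, changes each maximum by $O(1/\log n)$. A smooth test function of the difference of the two smoothed maxima satisfies the hypothesis of Theorem 1(ii), with $\beta_n$ a power of $\log n$.

To find the limit law of $M(A)-M(A^c)$, we may therefore replace $X_n$ by $X-X(0)$. The term $X(0)$ cancels, and $-X$ has the same law as $X$. The argument for (12) allows us to replace the grid maxima by suprema. By Lemma 4, $M(A)-M(A^c)$ converges in law to the difference of two independent Gumbel variables. This difference has no atom, and it is positive with probability $\int_Ae^{-\kappa}/\int e^{-\kappa}$.

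Since $\tilde\theta/w_n$ maximizes (21) on the grid up to $o_p(1)$,
$$P(\tilde\theta/w_n\in A)\to\frac{\int_Ae^{-\kappa}}{\int e^{-\kappa}}.$$
By the Cramér–Wold theorem, $\hat\theta^n/w_n\xrightarrow{\rm d}\mathcal N(0,\mathcal I^{-1})$. This is (i), because $w_n^2=\sigma\sqrt{2/(4-d)}\,(n\log n)^{-1/2}$.

*b) Gradient bounds for $d\ge4$.* Put $q=d+1$. We claim that
$$\sup_t\|\nabla X_n(t)\|_q\le C,\qquad\|\nabla X_n(t_n)-\nabla X_n(0)\|_q\to0\ \text{ whenever }t_n\to0.\tag{22}$$
Let $\zeta_n(t)$ be the change in $n^{-1/d}(\nabla S_n)(n^{-1/d}t)$ caused by removing observation $n$. Apply the Burkholder and Minkowski inequalities to the martingale that reveals the observations one by one. They give
$$\|\nabla X_n(t)\|_q\le C\|\zeta_n(t)\|_q,\qquad\|\nabla X_n(t)-\nabla X_n(0)\|_q\le C\|\zeta_n(t)-\zeta_n(0)\|_q.$$

Let $\mathcal A$ consist of $n$ and of the indices $i$ for which $e_n$ or $-e_n$ is among the $k$ nearest neighbors of $e_i$. By (G), $|\mathcal A|\le C$. Removing points can only increase neighbor distances, so (9) gives $|\zeta_n(t)|\le C\sum_{i\in\mathcal A}(n\rho_i^d)^{-1/d}$. By exchangeability and (8),
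$$\mathrm E|\zeta_n(t)|^{d+2}\le C(k+1)\,\mathrm E(n\rho_1^d)^{-1-2/d}\le C.\tag{23}$$
This proves the first claim.

For the second, condition on $\varepsilon_n\ne0$. The processes $\Pi_n^\pm=\{n^{1/d}(\pm\varepsilon_i-\varepsilon_n):i<n\}$ converge to independent homogeneous Poisson processes. By (G), with probability tending to one, $\zeta_n(t)$ is, for $t=0$ and $t=t_n$, a fixed local function of the labeled configuration $\Pi_n^+\cup(\Pi_n^-+2t)$. The limiting configuration almost surely has finite $T$ and no ties, so this function is continuous there. Hence $\zeta_n(t_n)-\zeta_n(0)\to0$ in probability. By (23) it also tends to zero in $L^q$, which completes the proof of (22).

Since $q>d$, Morrey's inequality gives, for every Lipschitz function $\phi$,
$$\sup_{|t|\le r}|\phi(t)-\phi(0)|\le Cr\Big(r^{-d}\int_{|t|\le r}|\nabla\phi|^q\Big)^{1/q}.$$
With (22), we obtain for every $r>0$ and every sequence $r_n\to0$
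$$\mathrm E\sup_{|t|\le r}|X_n(t)|\le Cr,\qquad\mathrm E\sup_{|t|\le r_n}|X_n(t)-t^\top\nabla X_n(0)|=o(r_n).\tag{24}$$
The Hölder form of Morrey's inequality also shows that $X_n$ is tight for locally uniform convergence.

From now on, let $r_n=n^{2/d-1/2}$ and $\hat z=n^{1/2-1/d}\hat\theta^n$. If $2^j\le|\hat z|<2^{j+1}$, then (20) forces $\sup_{|t|\le2^{j+1}r_n}|X_n(t)|\ge c4^jr_n$. By (24), this has probability at most $C2^{-j}$. Hence $\hat z=O_p(1)$. Moreover, Theorem 1(i) gives, locally uniformly in $z$,
$$n^{-2/d}[S_n(n^{1/d-1/2}z)-S_n(0)]=\kappa(z)+X_n(r_nz)/r_n+o(1).\tag{25}$$

*c) The case $d=4$.* Here $r_n=1$. By Theorem 1(ii) and tightness, (25) converges in law, locally uniformly, to $\kappa+X-X(0)$. This process tends to infinity with $|z|$, since $X(z)=O(\sqrt{\log|z|})$ almost surely.

We have $R(t)<R(0)$ for $t\neq0$, because otherwise $R$ would be periodic, contradicting (11). A continuous Gaussian process on $\mathbb R^d$ whose increments between distinct points all have positive variance has almost surely at most one minimizer ([9], Lemma 2.6). The continuous mapping theorem for minimizers ([9], Theorem 2.7) and the tightness of $\hat z$ give (ii). The limit is not almost surely zero, since $P(\kappa(t)+X(t)-X(0)<0)>0$ for $t\ne0$.

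*d) The case $d\ge5$.* Here $r_n\to0$. By (24), the right-hand side of (25) equals $\kappa(z)+z^\top\nabla X_n(0)+o_p(1)$, locally uniformly. Hence
$$\hat z=-\mathcal I^{-1}\nabla X_n(0)+o_p(1).\tag{26}$$
For every vector $v$, (22) implies
$$\lim_{h\to0}\limsup_{n\to\infty}\|X_n(hv)/h-v^\top\nabla X_n(0)\|_2=0.$$
For fixed $h$, the variable $X_n(hv)/h$ is asymptotically centered normal by Theorem 1(ii). So every subsequential limit of $\nabla X_n(0)$ is centered normal. By (22), its covariance is the limit of the covariances, which we now compute.

Let $V_i$ be the vector in (5), computed in the configuration $\mathcal X_0-\varepsilon_i$. Collecting the coefficient of each label in (9) gives $\nabla S_n(0)=d\sum_iV_i$. Replacing $\varepsilon_i$ by $-\varepsilon_i$ preserves the law of the sample, changes the sign of $V_i$, and leaves the other $V_j$ unchanged. The $V_i$ are therefore centered and uncorrelated.

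By local convergence to a Poisson process, $n^{-1/d}V_1\xrightarrow{\rm d}[2f(\varepsilon)]^{1/d}V$, with $V$ independent of $\varepsilon$. The argument for (23) bounds the moment of order $d+2$ of $n^{-1/d}V_1$, so second moments converge and $\tau<\infty$. The law of $V$ is invariant under rotations. Thus
$$\operatorname{Cov}[\nabla X_n(0)]=d^2n^{-2/d}\,\mathrm E[V_1V_1^\top]\to\tau^2\Big[\int f^{1+2/d}\Big]\mathrm{Id}.$$
With (26), this proves (iii).

Finally, $V$ is a nonempty finite sum of vectors $z/|z|^2$ over distinct points of $\mathcal H$, with coefficients 1 or 2. By Mecke's formula, almost surely no such sum vanishes. Hence $\tau>0$. ■
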